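# A SHORT PROOF OF THE STRONG COMPLEMENTARY APPROXIMATE KARUSH-KUHN-TUCKER NECESSARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maurya and Mishra showed that local efficient solutions of continuously differentiable multiobjective problems in $\mathbb{R}^n$, with equality and inequality constraints, satisfy the strong complementary approximate Karush-Kuhn-Tucker (SCAKKT) conditions. We give a short proof in which one inequality yields convergence, stationarity and complementarity, with the objective multipliers bounded below by any prescribed positive vector. We also observe that the published statement, which does not record this bound, has a one-line proof valid at every feasible point.

**Keywords:** Multiobjective Programming, Sequential Optimality Conditions, Approximate Complementarity, Penalty Functions.

**MSC:** 90C29, 90C30, 90C46.

## 1. INTRODUCTION

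The Karush-Kuhn-Tucker conditions can fail at a minimizer, but they always hold approximately at nearby points. Andreani *et al.* [1] studied this property under the name AKKT. Andreani *et al.* [2] strengthened it to CAKKT, in which the product of each constraint with its multiplier also tends to zero. For several objectives, Giorgi *et al.* [3] obtained an AKKT condition whose objective multipliers sum to one, and Feng and Li [4] obtained a strong version (ASKKT) in which each of them is at least one. Maurya and Mishra [5] combined positive objective multipliers with complementarity in the SCAKKT conditions. Their main result [5, Theorem 4] is that these conditions are necessary for local efficiency.

The proof in [5] follows the usual penalty scheme. It reduces to a scalar problem with a unique solution, minimizes a sequence of penalized functions, and extracts a limit point of the minimizers. It then proves by contradiction that this point is feasible, identifies it with the solution, and passes to the limit again for complementarity. The concise proof of Haeser and Santos [6] for scalar multiplier rules also extracts a limit point, proves it feasible and identifies it.

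Our proof needs no analysis of limit points. We first fix a penalty parameter for which the given point is almost a minimizer, and then minimize with *twice* that parameter. Subtracting the two resulting inequalities gives one estimate, from which all the conditions can be read off.

The ingredients are classical. Using the objectives as additional constraints goes back at least to Wendell and Lee [7], and the penalized function and its multipliers are those of [5] up to constants. The closest earlier argument is McShane's proof of the Fritz John rule [8], which also fixes the penalty parameter before minimizing, in order to make the penalized function positive on a small sphere. Our covering argument is the one used to prove Dini's theorem. Comparing a penalty parameter with its double is familiar from viscosity solutions; see Crandall *et al.* [9, Section 3]. Our contribution is the shorter proof obtained by combining these ideas. No result from these papers is used in it.

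Section 2 fixes the notation. Section 3 proves the necessary conditions. Section 4, which is not needed for that proof, shows why the lower bound on the multipliers should be kept in the statement.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\bar B(x^\circ,\delta)$ for the closed ball with center $x^\circ$ and radius $\delta$. The relations $y\leqq z$ and $y<z$ between vectors are componentwise, and $y_+$ has components $\max\{0,y_i\}$. The real function $t\mapsto (t_+)^2$ is differentiable with derivative $2t_+$, and $t_+t=(t_+)^2$.

Throughout, $f:\mathbb{R}^n\to\mathbb{R}^p$, $g:\mathbb{R}^n\to\mathbb{R}^m$ and $h:\mathbb{R}^n\to\mathbb{R}^r$ are continuously differentiable, and we study

$$\text{(MOP)}\qquad \min\ \big(f_1(x),\dots,f_p(x)\big)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb{R}^n: g(x)\leqq 0,\ h(x)=0\}.$$

A point $x^\circ\in\Omega$ is a *local efficient solution* if, for some $\delta>0$,

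$$x\in\Omega\cap\bar B(x^\circ,\delta)\ \text{ and }\ f(x)\leqq f(x^\circ)\quad\Longrightarrow\quad f(x)=f(x^\circ). \tag{1}$$

The gradient of the Lagrangian with respect to $x$ is denoted by

$$\nabla L(x,\lambda,\mu,\tau)=\sum_{i=1}^p\lambda_i\nabla f_i(x)+\sum_{j=1}^m\mu_j\nabla g_j(x)+\sum_{l=1}^r\tau_l\nabla h_l(x).$$

## 3. SCAKKT CONDITIONS AT LOCAL EFFICIENT SOLUTIONS

**Definition 1.** *(SCAKKT conditions [5, Definition 3]) A point $x^\circ\in\Omega$ satisfies the SCAKKT conditions if some sequences $x^k\in\mathbb{R}^n$ and $(\lambda^k,\mu^k,\tau^k)\in\mathbb{R}^p_+\times\mathbb{R}^m_+\times\mathbb{R}^r$ have the following properties:*

*(C1)* $x^k\to x^\circ$;

*(C2)* $\nabla L(x^k,\lambda^k,\mu^k,\tau^k)\to 0$;

*(C3)* $\lambda^k>0$ *for all* $k$;

*(C4)* $\lambda_i^k\big(f_i(x^k)-f_i(x^\circ)\big)\to0$, $\ \mu_j^kg_j(x^k)\to0$ *and* $\tau_l^kh_l(x^k)\to0$ *for all* $i,j,l$.

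The next theorem is [5, Theorem 4] together with the bound $\lambda^k\geqq w$. The construction in [5] also gives this bound, although the statement there omits it.

**Theorem 2.** *(Necessary conditions) Let $x^\circ$ be a local efficient solution of (MOP), and let $w\in\mathbb{R}^p$, $w>0$. Then $x^\circ$ satisfies the SCAKKT conditions with $\lambda^k\geqq w$ for all $k$.*

*Proof.* Subtracting a constant vector from $f$, we may assume $f(x^\circ)=0$. Take $\delta$ as in (1), and put $B=\bar B(x^\circ,\delta)$ and

$$F(x)=\langle w,f(x)\rangle,\qquad P(x)=\|f(x)_+\|^2+\|g(x)_+\|^2+\|h(x)\|^2 .$$

By (1), every $x\in B$ has $P(x)>0$ or $F(x)=0$. Hence, for a fixed integer $k\geqq1$, the open sets $\{x: F(x)+\rho P(x)>-\delta^2/k^2\}$, $\rho>0$, cover $B$. They increase with $\rho$ and $B$ is compact, so for some $\rho_k>0$,

$$F+\rho_kP>-\delta^2/k^2\quad\text{on } B. \tag{2}$$

Let $x^k$ minimize the continuous function

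$$\varphi_k(x)=F(x)+2\rho_kP(x)+\|x-x^\circ\|^2$$

over $B$. Subtracting (2) at $x^k$ from $\varphi_k(x^k)\leqq\varphi_k(x^\circ)=0$ gives

$$\rho_kP(x^k)+\|x^k-x^\circ\|^2<\delta^2/k^2. \tag{3}$$

This proves (C1). It also places $x^k$ in the interior of $B$, so $\nabla\varphi_k(x^k)=0$. With

$$\lambda^k=w+4\rho_kf(x^k)_+\geqq w,\qquad \mu^k=4\rho_kg(x^k)_+\geqq0,\qquad \tau^k=4\rho_kh(x^k),$$

this equation reads $\nabla L(x^k,\lambda^k,\mu^k,\tau^k)=2(x^\circ-x^k)$. Thus (C2) and (C3) hold.

Finally, the products $(\lambda_i^k-w_i)f_i(x^k)$, $\mu_j^kg_j(x^k)$ and $\tau_l^kh_l(x^k)$ are nonnegative. Their total is $4\rho_kP(x^k)$, which tends to zero by (3). Since also $w_if_i(x^k)\to0$, (C4) follows. □

If one asks only for the published statement, without the lower bound, even this argument is unnecessary.

**Proposition 3.** *Every feasible point $x^\circ$ of (MOP), and in particular every local efficient solution, satisfies Definition 1.*

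*Proof.* Take $x^k=x^\circ$, $\lambda^k=(1/k,\dots,1/k)$, $\mu^k=0$ and $\tau^k=0$. □

It is therefore the bound $\lambda^k\geqq w$ that makes Theorem 2 a test of optimality.

**Remark 4.** *Take $w=(1,\dots,1)$ in the proof of Theorem 2. If $g_j(x^\circ)<0$, then $\mu_j^k=4\rho_kg_j(x^k)_+=0$ for large $k$. So, for inequality constrained problems, the same sequences satisfy the ASKKT conditions of [4].*

*Dividing all multipliers by $\sum_i\lambda_i^k\geqq1$ preserves (C1)–(C4) and makes the objective multipliers sum to one. This gives the AKKT conditions of [3] at local efficient solutions. For $p=1$ it gives the CAKKT conditions of [2] at local minimizers.*

## 4. SCAKKT-REGULARITY AND THE LOWER BOUND

Fix $x^\circ\in\Omega$ and a set $J\subset\{1,\dots,m\}$ containing every $j$ with $g_j(x^\circ)=0$. For $s\geqq0$, let $\mathcal Q_J(x,s)$ consist of the vectors $\nabla L(x,\lambda,\mu,\tau)$ for which $\lambda\geqq0$, $\mu\geqq0$, $\mu_j=0$ for $j\notin J$, and

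$$\sum_{i=1}^p\lambda_i\big(f_i(x)-f_i(x^\circ)\big)_++\sum_{j=1}^m\mu_jg_j(x)_++\sum_{l=1}^r|\tau_lh_l(x)|\leqq s .$$

**Definition 5.** *The point $x^\circ$ is $J$-regular if $v\in\mathcal Q_J(x^\circ,0)$ whenever $v^k\in\mathcal Q_J(x^k,s_k)$ and $(x^k,s_k,v^k)\to(x^\circ,0,v)$.*

For $J=\{1,\dots,m\}$ this is the SCAKKT-regularity of [5, Definition 10]. Theorem 15 of [5] asserts that a SCAKKT point with this property solves $\nabla L(x^\circ,\lambda,\mu,\tau)=0$ with $\lambda>0$ and $\mu\geqq0$. With Definition 1 as it stands, that assertion fails.

**Example 6.** *Let $f_1(x)=f_2(x)=x$ on $\mathbb{R}$, with no constraints, and let $x^\circ=0$. This point is SCAKKT by Proposition 3. It is regular because $\mathcal Q_\emptyset(x,s)\subset\mathbb{R}_+=\mathcal Q_\emptyset(0,0)$. However, $\nabla L=\lambda_1+\lambda_2\neq0$ for every $\lambda>0$.*

The lower bound restores the implication.

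**Proposition 7.** *Let $x^\circ$ be $J$-regular and satisfy the SCAKKT conditions with $\lambda^k\geqq w$ for a fixed $w>0$. Then $\nabla L(x^\circ,\lambda,\mu,\tau)=0$ for some $\lambda\geqq w$, $\mu\geqq0$ and $\tau$, with $\mu_j=0$ for $j\notin J$.*

*Proof.* For $j\notin J$ we have $g_j(x^\circ)<0$, so $\mu_j^k\to0$ by (C4). We may therefore replace these multipliers by zero without affecting (C1)–(C4).

Put $v^k=\nabla L(x^k,\lambda^k-w,\mu^k,\tau^k)$. Since $0\leqq\lambda^k-w\leqq\lambda^k$, (C4) gives $v^k\in\mathcal Q_J(x^k,s_k)$ for some $s_k\to0$. By (C1) and (C2), $v^k\to-\sum_iw_i\nabla f_i(x^\circ)$. By regularity, this limit equals $\nabla L(x^\circ,\lambda',\mu,\tau)$ with $\lambda'\geqq0$, $\mu\geqq0$ and $\mu_j=0$ for $j\notin J$. Take $\lambda=w+\lambda'$. □

**Remark 8.** *By Theorem 2, Proposition 7 applies to every $J$-regular local efficient solution. For $J=\{1,\dots,m\}$ it gives the multiplier equation with $\lambda>0$ asserted in [5, Corollary 16]. When $J$ is the set of active indices, it also gives $\mu_jg_j(x^\circ)=0$ for all $j$.*

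## 5. CONCLUSIONS

For continuously differentiable problems in $\mathbb{R}^n$, the necessity of the SCAKKT conditions, with any prescribed positive lower bound on the objective multipliers, follows from the single estimate (3). The proof uses only the compactness of a ball and the vanishing of the gradient at an interior minimizer. Without a lower bound or a normalization the conditions hold at every feasible point, so one of these should be imposed when they serve as a stopping criterion.
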